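\documentclass[11pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\allowdisplaybreaks

\title{A speed limit for friction-adaptive descent: sharp dependence on the initial condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Friction-adaptive descent (FAD), introduced by Karoni, Leimkuhler and Stoltz, is known to converge exponentially, with constants that depend on the initial condition. We determine this dependence for positive linear damping and for Polyak--{\L}ojasiewicz objectives with bounded Hessian. Suppose that the force $F$ is an eigenvector of the coupling matrix, with eigenvalue asymptotic to a positive multiple of $\|F\|^k$. For $k>-1$, descent from rest at height $E$ to height $1$ takes a time of order $E^{(k+1)/3}$, and we identify its leading term as an integral along the curve of steepest descent. The order is $E^{1/3}$ for kinetic FAD and $E$ for force-based FAD, against $O(\log E)$ without adaptive friction. An exponential estimate uniform in the initial condition holds if and only if $k\le-1$.

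For the first order splitting scheme, with $k\ge0$, a small stepsize $h$ and a fixed positive initial friction, the same descent takes a number of steps of order $h^{-2}\log(1+hE^{(k+1)/3})$. A convergent stepsize can be chosen independently of the initial condition and of the coupling. However, for $k>-1$ no tuning gives a uniform rate better than that of optimally tuned gradient descent, even on quadratics.
\end{abstract}

\maketitle

\section{Introduction}

We are concerned with the time that a thermostatted optimization method needs to come down from a poor starting point. Given an objective $f:\R^d\to\R$ with force $F=-\nabla f$, the friction-adaptive descent (FAD) of Karoni, Leimkuhler and Stoltz \cite{KLS} is the system
\begin{align}
\dot x&=p,\label{eq:x}\\
\dot p&=F(x)-\xi A(x)p-\gamma p,\label{eq:p}\\
\dot\xi&=\mu^{-1}p\cdot A(x)p-\alpha\xi.\label{eq:xi}
\end{align}
The coupling $A(x)$ is a symmetric positive semidefinite matrix. Kinetic FAD (KFAD) has $A=I$, and force-based FAD (FFAD) has $A=FF^T$. With $A=0$ one recovers Polyak's heavy ball \cite{Polyak}, also called linearly dissipated Hamiltonian dynamics (LDHD).

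For $\gamma>0$ and strongly convex $f$ with bounded Hessian, Theorem~3.4 of \cite{KLS} bounds the error by $C\rme^{-\kappa t}$. Both $C$ and $\kappa$ depend on the initial condition, and the dependence of $\kappa$ is attributed there to the method of proof. In the discrete counterpart, \cite[Proposition~5.2]{KLS}, the admissible stepsize depends on the initial condition as well. Later work treats coordinatewise friction \cite{KRLS}, factored friction, and decay as $t\to\infty$ when $\gamma=0$ \cite{RL}. The convergence theorems of those papers also leave the dependence on the initial condition unspecified.

A formal calculation suggests what to expect. Suppose that $AF=aF$, neglect inertia and linear damping, and put $\xi$ at its equilibrium. The speed $v$ along $F$ then satisfies $\xi av=\|F\|$ and $\alpha\mu\xi=av^2$, so that
\begin{equation}\label{eq:formal}
v^3=\alpha\mu\,\|F\|/a^2.
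\end{equation}
For KFAD this is a rescaled gradient flow in the sense of Wibisono, Wilson and Jordan \cite{WWJ}. For FFAD it says that $f$ decreases at the constant rate $(\alpha\mu)^{1/3}$, however steep the landscape.

That superlinear damping can slow down large solutions is known, and the closest earlier work is on this subject. Carpio \cite{Carpio} estimated how the constants in energy decay estimates for second order equations grow with the initial energy, and proved optimality in particular cases. Haraux \cite{Haraux} surveys the related question of universal bounds, and Attouch, Bo\c{t} and Csetnek \cite{ABC} study nonlinear damping in optimization. In those works the damping is a function of the current velocity. In FAD it has memory, depends on the position and may be degenerate, and $\xi$ stores energy of its own.

In this article we show that \eqref{eq:formal} gives the exact leading term of the descent time from rest, for fixed $\alpha,\mu,\gamma>0$ and in any dimension. We assume a bounded Hessian, the Polyak--{\L}ojasiewicz inequality, and $a\sim\lambda\|F\|^k$ with $k>-1$. The exponent $\kappa$ in \cite{KLS} can then be made independent of the initial energy $E$, but only with a prefactor as large as $\exp(cE^{(k+1)/3})$. The obstruction comes from friction along the force alone, and it disappears when $k\le-1$. The discretization behaves differently. Its stepsize need not depend on the initial condition, and at very high energy it outruns the differential equation, because it degenerates into gradient descent.

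Section~\ref{sec:setting} sets out the assumptions. Section~\ref{sec:cont} treats the continuous dynamics, with the exact descent time in Theorem~\ref{thm:exact}. Section~\ref{sec:disc} treats the splitting scheme, with matching bounds on the number of steps in Theorem~\ref{thm:steps}.

\section{Couplings aligned with the force}\label{sec:setting}

Throughout, $\alpha,\mu>0$, $f\in C^2(\R^d)$, and $A$ is Borel and locally bounded. Unless stated otherwise, $\gamma>0$, $f$ is not constant, and
\begin{equation}\label{eq:H}
\inf f=0,\qquad \|\nabla^2f\|\le M,\qquad \|\nabla f\|^2\ge2mf
\end{equation}
for some $m>0$. Strongly convex functions with bounded Hessian qualify after subtraction of their minimum. Under \eqref{eq:H}, $f$ is unbounded above and
\[
2mf\le\|F\|^2\le2Mf.
\]

Solutions are locally absolutely continuous and have $\xi(0)\ge0$, so that $\xi\ge0$ at all times. They exist globally when $A$ is locally Lipschitz. For other couplings we assume global existence; uniqueness is never used. A solution starts \emph{at rest} if $p(0)=0$ and $\xi(0)=0$.

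We say that $A$ is \emph{aligned, with exponent $k\in\R$}, if $A(x)F(x)=a(x)F(x)$, where $a$ is bounded on sublevel sets of $f$ and
\[
a(x)/\|F(x)\|^k\to\lambda>0\qquad\text{as }f(x)\to\infty.
\]
Nothing is required of $A$ on the orthogonal complement of $F$. We put
\[
\sigma=(k+1)/3.
\]
The methods tested in \cite{KLS} are all of this type. KFAD has $k=0$ and $\lambda=1$, and FFAD has $k=2$ and $\lambda=1$. The projective mixtures $\lambda_1I+\lambda_2\Pi^F$, where $\Pi^F$ is the orthogonal projector onto the span of $F$, have $k=0$ and $\lambda=\lambda_1+\lambda_2$.

As in \cite{KLS}, we use the extended energy $\cG=f(x)+\frac12\|p\|^2+\frac\mu2\xi^2$. On any interval $[s,t]$, the equations give
\begin{align}
\cG(s)-\cG(t)&=\gamma\int\|p\|^2+\alpha\mu\int\xi^2,\label{eq:E1}\\
\int p\cdot Ap&=\mu\big(\xi(t)-\xi(s)\big)+\alpha\mu\int\xi,\label{eq:E2}\\
\int\xi\,p\cdot Ap&=\frac\mu2\big(\xi(t)^2-\xi(s)^2\big)+\alpha\mu\int\xi^2.\label{eq:E3}
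\end{align}
Constants implied by $\lesssim$ and $\asymp$ may depend on $f,A,\alpha,\mu,\gamma$, but never on the initial energy or the stepsize.

\section{Dynamical systems analysis at high energy}\label{sec:cont}

\subsection{A speed limit}

The first result needs neither \eqref{eq:H} nor linear damping.

\begin{proposition}\label{prop:limit}
Let $f\in C^2$ be arbitrary and $\gamma\ge0$. For a solution starting at rest, put $\Delta(t)=f(x(0))-f(x(t))$. Then
\[
\Big(\int_0^t\sqrt{p\cdot Ap}\Big)^4\le\mu t^2(2+\alpha t)\,\Delta(t).
\]
In particular, KFAD satisfies $\|x(t)-x(0)\|^4\le\mu t^2(2+\alpha t)\Delta(t)$, and FFAD satisfies
\begin{equation}\label{eq:ffad}
\Delta(t)^3\le\mu t^2(2+\alpha t)\le\alpha\mu\Big(t+\frac2{3\alpha}\Big)^3.
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:E1},
\begin{equation}\label{eq:Delta}
\Delta(t)=\frac12\|p(t)\|^2+\frac\mu2\xi(t)^2+\gamma\int_0^t\|p\|^2+\alpha\mu\int_0^t\xi^2.
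\end{equation}
Applying the Cauchy--Schwarz inequality to the right hand side of \eqref{eq:E2} gives $\int_0^tp\cdot Ap\le(2\mu+\alpha\mu t)^{1/2}\Delta(t)^{1/2}$. A second application gives the claim. For FFAD, note that $\sqrt{p\cdot Ap}=|\dot\Delta|$.
\end{proof}

The limit \eqref{eq:ffad} is attained on a class that includes many nonconvex functions. The growth condition below, and the auxiliary function $F\cdot p/\|F\|^2$, are those used by Herzog and Mattingly \cite{HM} for Langevin dynamics with potentials of Lennard--Jones type.

\begin{proposition}\label{prop:ffad}
In place of \eqref{eq:H}, assume that $f\ge0$, and that $\|F\|\to\infty$ and $\|\nabla^2f\|/\|F\|^2\to0$ as $f\to\infty$. Fix $\eta\in(0,1)$. As $E\to\infty$, FFAD started at rest at height $E$ first reaches the height $\eta E$ at time
\[
(1+o(1))\,(1-\eta)E\,(\alpha\mu)^{-1/3}.
\]
\end{proposition}

\begin{proof}
The lower bound is \eqref{eq:ffad}. Let $t$ be any time before the height $\eta E$ is reached, and put $\psi=F\cdot p/\|F\|^2$. The derivative of $u\mapsto u/\|u\|^2$ has norm $\|u\|^{-2}$, so
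\[
\dot\psi\ge1-\xi|F\cdot p|-\gamma\frac{\|p\|}{\|F\|}-\frac{\|\nabla^2f\|}{\|F\|^2}\|p\|^2.
\]
By \eqref{eq:Delta}, $\|p\|^2\le2E$ and $\int_0^t\|p\|^2\le E/\gamma$. Hence $\psi(t)$ and the integrals of the last two terms are $o(E+t)$. By \eqref{eq:E3}, \eqref{eq:Delta} and Young's inequality,
\[
\int_0^t\xi|F\cdot p|\le\Big(\int_0^t\xi\,p\cdot Ap\Big)^{1/2}\Big(\int_0^t\xi\Big)^{1/2}
\le\Delta(t)^{1/2}\Big(\frac{t\Delta(t)}{\alpha\mu}\Big)^{1/4}
\le\frac{3\Delta(t)}{4(\alpha\mu)^{1/3}}+\frac t4.
\]
Integrating the inequality for $\dot\psi$ yields $t\le(1-\eta)E(\alpha\mu)^{-1/3}+o(E+t)$.
\end{proof}

The bound \eqref{eq:ffad} is already informative at moderate heights. In \cite[Section~2.2]{KLS}, FFAD is run on the Rosenbrock function with $\mu=1$, $\alpha=0.1$ and stepsize $0.01$, from the heights $100$ and $19609$. The reported step counts are $1447$ and $3658$. From rest, \eqref{eq:ffad} shows that the differential equation needs the equivalent of more than $2\cdot10^4$ and $4\cdot10^6$ steps. If those runs started at rest, they were therefore far faster than the dynamics they discretize.

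\subsection{An upper bound for arbitrary couplings}

We next bound the time needed to halve the energy. The coupling enters only through
\[
\Lambda(E)=E^{-1/2}\sup\{F(x)\cdot A(x)F(x):f(x)\le E\}.
\]

\begin{theorem}\label{thm:upper}
Let $A$ be any coupling, and put
\[
c_0=\frac{2\sqrt M+\gamma+M/\gamma}{2m}+\frac1{2\min(\alpha,\gamma)}.
\]
If $\cG(0)\le E$, then $\cG(T)\le E/2$ whenever
\[
T\ge\max\bigg\{4c_0,\ \Big(\frac{16\Lambda(E)^2}{m^4\alpha\mu}\Big)^{1/3}\bigg\}.
\]
\end{theorem}

\begin{proof}
We differentiate $F\cdot p$, a standard multiplier for damped gradient systems \cite{HJ}, and obtain
\[
\int_0^T\|F\|^2=\big[F\cdot p\big]_0^T+\gamma\int_0^TF\cdot p+\int_0^Tp\cdot\nabla^2f\,p+\int_0^T\xi\,F\cdot Ap.
\]
We have $|F\cdot p|\le\sqrt M\,\cG$ and $\int_0^TF\cdot p=f(x(0))-f(x(T))$. With \eqref{eq:E1}, the first three terms therefore sum to at most $(2\sqrt M+\gamma+M/\gamma)E$. By \eqref{eq:E1} and \eqref{eq:E3}, $\int_0^T\xi\,p\cdot Ap\le E$ and $\int_0^T\xi\le(TE/\alpha\mu)^{1/2}$. Thus the last term is at most
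\[
\Big(\int_0^T\xi\,p\cdot Ap\Big)^{1/2}\Big(\int_0^T\xi\,F\cdot AF\Big)^{1/2}\le E\,\Lambda(E)^{1/2}\Big(\frac T{\alpha\mu}\Big)^{1/4}.
\]
Since $\cG$ is nonincreasing and $f\le\|F\|^2/2m$, another use of \eqref{eq:E1} gives
\[
T\cG(T)\le\int_0^T\cG\le c_0E+\frac E{2m}\Lambda(E)^{1/2}\Big(\frac T{\alpha\mu}\Big)^{1/4}.
\]
Each term on the right is at most $TE/4$.
\end{proof}

If $\Lambda$ is bounded, repeated halving gives
\begin{equation}\label{eq:uniform}
\cG(t)\le2\,\cG(0)\,\rme^{-\kappa t},
\end{equation}
with $\kappa>0$ independent of the solution. This covers LDHD, the transverse coupling $I-\Pi^F$, and all aligned couplings with $k\le-1$.

If $A$ is aligned with $k>-1$, then $\Lambda(E)^{2/3}\lesssim1+E^\sigma$. Summing the halving times, we find a constant $C$ such that
\begin{equation}\label{eq:totalupper}
\cG(0)\le E,\quad E\ge1,\quad t\ge CE^\sigma\quad\Longrightarrow\quad\cG(t)\le1.
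\end{equation}
For comparison, the rate obtained in the proof of \cite[Theorem~3.4]{KLS} corresponds, for KFAD and FFAD, to a time scale $E^{3\sigma}$.

\subsection{The exact descent time}

Let $f(x_0)=E>0$. We parametrize the curve of steepest descent from $x_0$ by height:
\[
Y'(e)=-\frac{F(Y(e))}{\|F(Y(e))\|^2},\qquad Y(E)=x_0,\qquad0<e\le E.
\]
Then $f(Y(e))=e$. The function $\varphi(e)=\|F(Y(e))\|$ satisfies $\varphi(e)\asymp\sqrt e$ and $|\varphi'|\le M/\varphi$. For an aligned coupling with $k>-1$, define
\[
w(e)=\Big(\frac{\lambda^2}{\alpha\mu}\Big)^{1/3}\varphi(e)^{(2k-4)/3},\qquad
\cT(x_0)=\int_0^Ew(e)\,\mathrm de.
\]
This is the time needed to traverse the curve at the speed \eqref{eq:formal}. Since $w(e)\asymp e^{\sigma-1}$, we have $\cT(x_0)\asymp E^\sigma$.

\begin{theorem}\label{thm:exact}
Assume \eqref{eq:H} and $\gamma>0$, and let $A$ be aligned with exponent $k>-1$. For a solution starting at rest from $x_0$, the first time at which $f(x(t))\le1$ and the first time at which $\cG(t)\le1$ are both equal to
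\[
(1+o(1))\,\cT(x_0),
\]
uniformly as $f(x_0)\to\infty$.
\end{theorem}

The leading term involves neither $\gamma$ nor the transverse part of $A$. For KFAD on $f=m\|x\|^2/2$ it equals $\frac32(\|x_0\|^2/m\alpha\mu)^{1/3}$. For FFAD it equals $f(x_0)(\alpha\mu)^{-1/3}$.

\begin{proof}
Put $E=f(x_0)$, $R=\sqrt E$ and $\Theta=E^\sigma$, so that $R^{k+1}=\Theta^{3/2}$ and $\Theta\to\infty$. Fix $\eta\in(0,1)$, and let $t_\eta$ be the first time at which $f=\eta E$. Until the last paragraph, constants may depend on $\eta$ and we work on $[0,t_\eta]$. Theorem~\ref{thm:upper} gives $t_\eta\lesssim\Theta$. On this interval $\|F\|\asymp R$, $a\asymp R^k$ and $\|p\|+\xi\lesssim R$.

\emph{The energy is almost entirely potential.} Write $p=v\nu+q$, where $\nu=F/\|F\|$ and $q\perp\nu$. By alignment, $p\cdot Ap\ge av^2$. By \eqref{eq:E1} and \eqref{eq:E2}, $\int p\cdot Ap\lesssim R\sqrt\Theta$. Therefore
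\[
\int v^2\lesssim R^{1-k}\sqrt\Theta=R^2/\Theta.
\]
We have $\|\dot\nu\|\lesssim\|p\|/R$, and \eqref{eq:p} gives
\begin{equation}\label{eq:v}
\dot v=\|F\|-\xi av-\gamma v+p\cdot\dot\nu,\qquad
q\cdot\dot q=-\xi\,q\cdot Aq-\gamma\|q\|^2-v\,q\cdot\dot\nu.
\end{equation}
As $q(0)=0$, it follows that
\[
\|q(t)\|\lesssim R^{-1}\int_0^t\rme^{-\gamma(t-s)}|v(s)|\,\|p(s)\|\,\mathrm ds.
\]
Using $\|p\|\lesssim R$ and Young's convolution inequality, we get $\int\|q\|^2\lesssim\int v^2$. Integrating the same bound gives $\int\|q\|\lesssim R^{-1}\int\|p\|^2$. Hence
\begin{equation}\label{eq:apriori}
\int\|p\|^2\lesssim R^2/\Theta,\qquad\int\|q\|\lesssim R/\Theta,\qquad\int|v|\lesssim R.
\end{equation}
The difference $K=\cG-f$ satisfies $K(0)=0$ and $\dot K\le-2\min(\alpha,\gamma)K+\|F\||v|$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:K}
\sup K\lesssim R\Big(\int v^2\Big)^{1/2}\lesssim E/\sqrt\Theta=o(E).
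\end{equation}

\emph{The path follows $Y$.} Put $z(t)=Y(f(x(t)))$. Then
\[
\dot x-\dot z=q+v\|F(x)\|\Big(\frac{F(x)}{\|F(x)\|^2}-\frac{F(z)}{\|F(z)\|^2}\Big).
\]
The expression in parentheses has norm $\|F(x)-F(z)\|/(\|F(x)\|\|F(z)\|)$. Thus $\|\dot x-\dot z\|\lesssim\|q\|+|v|\|x-z\|/R$. By \eqref{eq:apriori} and Gronwall's inequality, $\|x-z\|\lesssim R/\Theta$. In particular, uniformly in $t$,
\begin{equation}\label{eq:track}
\|F(x(t))\|=(1+o(1))\,\varphi\big(f(x(t))\big).
\end{equation}

\emph{The time spent in a thin layer.} Fix a large integer $n$, and put $\delta=(1-\eta)/n$, $D=\delta E$ and $e_j=E-jD$. For $0\le j<n$, let $J$ be the interval between the first times at which $f=e_j$ and $f=e_{j+1}$, and let $\ell$ be its length. We write $\theta$ for any factor of the form $1+O(\delta)+o(1)$, where $o(1)$ refers to $E\to\infty$ with $\delta$ fixed.

By \eqref{eq:K} and the monotonicity of $\cG$, we have $e_{j+1}\le f\le e_j+o(E)$ on $J$. So \eqref{eq:track} gives $\|F\|=\theta\varphi_j$ and $a=\theta a_j$ on $J$, where $\varphi_j=\varphi(e_j)$ and $a_j=\lambda\varphi_j^k$. Moreover, \eqref{eq:E1}, \eqref{eq:E3} and \eqref{eq:K} give
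\begin{equation}\label{eq:layer}
\int_J\xi\le\theta\Big(\frac{\ell D}{\alpha\mu}\Big)^{1/2},\qquad\int_J\xi av^2\le\theta D.
\end{equation}
Since $D=\int_J\|F\|v$, the Cauchy--Schwarz inequality, \eqref{eq:E2} and \eqref{eq:layer} yield
\[
D^2\le\theta\varphi_j^2\,\ell\int_Jv^2\le\theta\frac{\varphi_j^2\,\ell}{a_j}\Big(\sqrt{\alpha\mu\ell D}+O(R)\Big).
\]
The contribution of $O(R)$ is $O(R^{3-k}\Theta)=O(E^2\Theta^{-1/2})=o(D^2)$. Solving for $\ell$, we find
\[
\ell\ge\theta D\Big(\frac{a_j^2}{\alpha\mu\varphi_j^4}\Big)^{1/3}=\theta D\,w(e_j).
\]
In particular $\ell\to\infty$. For the reverse inequality, integrate the equation for $\dot v$ in \eqref{eq:v} over $J$ and use \eqref{eq:apriori}. Then the Cauchy--Schwarz inequality and \eqref{eq:layer} give
\[
\varphi_j\ell\le\theta\int_J\xi a|v|+O(R)\le\theta D^{1/2}a_j^{1/2}\Big(\frac{\ell D}{\alpha\mu}\Big)^{1/4}+O(R).
\]
Here $O(R)=o(\varphi_j\ell)$, so $\ell\le\theta Dw(e_j)$. Summing over $j$, letting $E\to\infty$ and then $\delta\to0$, we conclude that
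\[
t_\eta=(1+o(1))\int_{\eta E}^Ew(e)\,\mathrm de.
\]

\emph{The remaining descent.} For large $E$, both times in the theorem are at least $t_\eta$, and \eqref{eq:K} gives $\cG(t_\eta)\le2\eta E$. By \eqref{eq:totalupper}, they exceed $t_\eta$ by at most $C(\eta E)^\sigma$, with $C$ independent of $\eta$. The integral $\int_0^{\eta E}w$ obeys a bound of the same form. Since $\cT(x_0)\asymp E^\sigma$, letting $\eta\to0$ completes the proof.
\end{proof}

We can now say how far the constants in the exponential estimate can be improved.

\begin{corollary}\label{cor:const}
Let $A$ be aligned with exponent $k$.
\begin{enumerate}
\item[(i)] Suppose $k>-1$. Let $C(E,\kappa)$ be the least constant such that $\cG(t)\le C(E,\kappa)\rme^{-\kappa t}$ for all solutions with $\cG(0)\le E$. There is $\kappa_0>0$ such that, for all large $E$,
\[
\log C(E,\kappa)\gtrsim\kappa E^\sigma\quad(\kappa>0),\qquad
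\log C(E,\kappa)\lesssim E^\sigma\quad(0<\kappa\le\kappa_0).
\]
The lower bound holds even if $\cG(t)$ is replaced by $f(x(t))$.
\item[(ii)] An estimate $\cG(t)\le C\cG(0)\rme^{-\kappa t}$, with $C$ and $\kappa>0$ independent of the solution, holds if and only if $k\le-1$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:exact}, a solution from rest at height $E$ has $f=1$ at a time of order $E^\sigma$. This gives the lower bound in (i). For the upper bound, \eqref{eq:totalupper} gives $\cG\le1$ after a time $\tau\lesssim E^\sigma$. Since $\Lambda$ is bounded on $(0,1]$, Theorem~\ref{thm:upper} then gives $\cG(t)\le2\rme^{-\kappa_0(t-\tau)}$ for $t\ge\tau$, while $\cG\le E$ before that. Part (ii) follows from (i) and \eqref{eq:uniform}.
\end{proof}

\section{Convergence analysis of the discretization}\label{sec:disc}

We turn to the C'D'BA splitting, which is the scheme analysed in \cite[Section~5]{KLS}. Let $h$ be the stepsize, and let $f_n,F_n,A_n,a_n$ denote values at $x_n$. With
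\[
b=\rme^{-\gamma h},\qquad B_n=\rme^{-h\xi_nA_n},\qquad D_n=\|p_n\|^2-\|B_np_n\|^2\ge0,
\]
the scheme reads
\begin{equation}\label{eq:scheme}
p_{n+1}=bB_np_n+hF_n,\quad x_{n+1}=x_n+hp_{n+1},\quad
\mu\xi_{n+1}^2=\rme^{-2\alpha h}(\mu\xi_n^2+D_n),
\end{equation}
where $\xi_n\ge0$. Note that $\xi_{n+1}\ge\rme^{-\alpha h}\xi_n$. If $\xi_0=0$, then $\xi_n=0$ for all $n$ and the scheme reduces to LDHD. Lower bounds must therefore start from $\xi_0>0$.

\subsection{Uniform convergence and its limits}

We use the Lyapunov function
\[
W_n=f_n+\frac{1-h^2M}2\|p_n\|^2+\frac{b^2\rme^{2\alpha h}}2\mu\xi_n^2.
\]
The weight of $\xi_n^2$ is taken from \cite{KLS}. The absence of a cross term $x\cdot p$, as in familiar analyses of the heavy ball method (compare \cite{GFJ}), is what makes the estimate uniform.

\begin{proposition}\label{prop:uniform}
Assume \eqref{eq:H} and $h^2M<1-b^2$. For every coupling and every initial condition, $W_n\le\rho^nW_0$, where
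\[
\rho=\max\Big\{1-mh^2,\ \frac{b^2}{1-h^2M},\ \rme^{-2\alpha h}\Big\}<1.
\]
\end{proposition}

\begin{proof}
We have
\begin{align*}
f_{n+1}&\le f_n-hF_n\cdot p_{n+1}+\tfrac12h^2M\|p_{n+1}\|^2,\\
\|p_{n+1}-hF_n\|^2&=b^2(\|p_n\|^2-D_n).
\end{align*}
Expand the second relation and use it to eliminate $F_n\cdot p_{n+1}$ from the first. After adding the update of $\xi^2$, the terms in $D_n$ cancel, leaving
\begin{equation}\label{eq:W}
W_{n+1}\le f_n-\frac{h^2}2\|F_n\|^2+\frac{b^2}2\|p_n\|^2+\frac{b^2}2\mu\xi_n^2.
\end{equation}
Since $\|F_n\|^2\ge2mf_n$, the right hand side is at most $\rho W_n$.
\end{proof}

For small $h$ we have $\rho=1-mh^2$, a rate of the order achieved by gradient descent with learning rate $h^2$. When $\gamma^2\ll M$, the stepsize condition is roughly $h<2\gamma/M$. Both features are forced, up to constant factors, already on quadratics.

\begin{proposition}\label{prop:sharp}
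\leavevmode
\begin{enumerate}
\item[(i)] Let $f=x\cdot Qx/2$, where $Q$ is positive definite with extreme eigenvalues $m$ and $M$, and let $A$ be aligned with $k>-1$. Let $h>0$ and $\gamma\ge0$ be arbitrary, and write $\cG_n=\cG(x_n,p_n,\xi_n)$. If $\cG_n\le C\rho^n\cG_0$ for all $n$ and all initial conditions, then
\[
\rho\ge\max\{(1-mh^2)^2,(1-Mh^2)^2\}\ge\Big(\frac{M-m}{M+m}\Big)^2.
\]
\item[(ii)] Let $f=M\|x\|^2/2$ on $\R^2$, and suppose $12\gamma/M\le h\le\sqrt{2/M}$. There is a smooth coupling with $\|A\|\le1$, depending on $h$ and the other parameters, for which \eqref{eq:scheme} has an orbit with $\|x_n\|$ constant and nonzero.
\end{enumerate}
\end{proposition}

With $A=0$, suitable tuning gives $\rho=1-\Omega(\sqrt{m/M})$ in the setting of (i) \cite{Polyak}, and the scheme converges for every $h$ in the range of (ii). The rotating orbit in (ii) is modelled on the heavy ball cycles of Goujaud, Taylor and Dieuleveut \cite{GTD}. Theirs are sustained by a nonquadratic objective, whereas this one is sustained by the friction.

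\begin{proof}
(i) Let $Qu=\omega u$, with $\|u\|=1$ and $\omega h^2\ne1$. Start from $(x_0,p_0,\xi_0)=(Ru,0,R)$ and let $R\to\infty$. We claim that, for each fixed $n$, the vectors $x_n$ and $p_n$ are parallel to $u$, $p_n=O(R)$, and $x_n/R\to(1-\omega h^2)^nu$.

If this holds at step $n$, then $\xi_n\ge\rme^{-\alpha hn}R$ gives $h\xi_na_n\gtrsim R^{1+k}\to\infty$, with a constant depending on $n$ and $h$. By alignment, $B_np_n=\rme^{-h\xi_na_n}p_n=o(R)$, and the claim follows at step $n+1$. Since $\cG_0=O(R^2)$, we obtain $(1-\omega h^2)^{2n}\le C'\rho^n$ for all $n$, with $C'$ independent of $n$. Hence $\rho\ge(1-\omega h^2)^2$, which is also true when $\omega h^2=1$.

(ii) Identify $\R^2$ with $\mathbb C$, keeping the dot for the real inner product. Put $s=h^2M$ and $c=2s/3$, and choose $\vartheta$ with $1-\cos\vartheta=c$. We look for an orbit $x_n=r\rme^{in\vartheta}$ with constant $\xi$. Set
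\[
P=c+i\sin\vartheta,\qquad U=(s-c+i\sin\vartheta)/b,\qquad V=P-U.
\]
The first two equations of \eqref{eq:scheme} hold if $p_n=x_nP/h$ and $B_np_n=x_nU/h$. Using $\sin^2\vartheta=2c-c^2$, we compute
\[
b^2\,U\cdot V=(2+b)sc-2bc^2-s^2-2(1-b)c=\frac s9\big((3-2b)s-12(1-b)\big).
\]
This is positive, since $s\ge12\gamma h>12(1-b)$. Consequently $\beta=1-|V|^2/(P\cdot V)$ lies in $(0,1)$, and $|P|>|U|$.

Let $A(x)$ be the orthogonal projector onto the direction of the complex product $xV$, and let $\xi=-h^{-1}\log\beta$. Then $B_np_n=x_n(P-V)/h=x_nU/h$, as required. The last equation of \eqref{eq:scheme} becomes
\[
\mu(\rme^{2\alpha h}-1)\xi^2=r^2(|P|^2-|U|^2)/h^2,
\]
which determines $r>0$. Finally, multiply $A$ by a smooth cutoff that vanishes near the origin and equals $1$ for $\|x\|\ge r/2$.
\end{proof}

\subsection{The number of steps}

The last result interpolates between the polynomial time of the differential equation and the logarithmic time of gradient descent.

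\begin{theorem}\label{thm:steps}
Assume \eqref{eq:H} and $\gamma>0$, let $A$ be aligned with exponent $k\ge0$, and fix $\xi_0>0$. There are $h_0,E_0>0$ such that, if $h\le h_0$, $p_0=0$ and $f(x_0)=E\ge E_0$, then the first index $N_*$ with $f(x_{N_*})\le1$ satisfies
\[
N_*\asymp h^{-2}\log\big(1+hE^\sigma\big),
\]
with constants independent of $h$ and $x_0$.
\end{theorem}

\begin{proof}
We take $h_0\le1$ small. Then $W_n-f_n\asymp\|p_n\|^2+\xi_n^2$, and \eqref{eq:W} gives $W_n-W_{n+1}\gtrsim h(\|p_n\|^2+\xi_n^2)$. Since $D_n=\mu(\xi_{n+1}^2-\xi_n^2)+\mu(\rme^{2\alpha h}-1)\xi_{n+1}^2$, it follows that
\begin{equation}\label{eq:sums}
\sum_{n\ge0}h(\|p_n\|^2+\xi_n^2)+\sum_{n\ge0}D_n\lesssim W_0.
\end{equation}
Put $S(E)=\min\{E^\sigma,1/h\}$. If $E\ge E_*\ge1$ and $hE_*^\sigma\le1$, then
\begin{equation}\label{eq:dyadic}
\sum_{j\ge0:\ 2^{-j}E\ge E_*}S(2^{-j}E)\asymp h^{-1}\log(1+hE^\sigma).
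\end{equation}
Indeed, if $hE^\sigma\le1$ the sum is geometric. Otherwise $1+\lfloor\sigma^{-1}\log_2(hE^\sigma)\rfloor$ terms equal $1/h$, and the others sum to $O(1/h)$. We shall show that halving the height from $E$ takes a time of order $S(E)$.

\emph{Upper bound.} From \eqref{eq:scheme},
\[
h\|F_n\|^2=F_n\cdot(p_{n+1}-p_n)+(1-b)F_n\cdot p_n+bF_n\cdot(I-B_n)p_n.
\]
The three terms are bounded by means of
\begin{align*}
F_n\cdot p_{n+1}&\le F_{n+1}\cdot p_{n+1}+hM\|p_{n+1}\|^2,\\
(1-b)F_n\cdot p_n&\le\tfrac12h\|F_n\|^2+\tfrac12\gamma^2h\|p_n\|^2,\\
|F_n\cdot(I-B_n)p_n|&\le(h\xi_nF_n\cdot A_nF_n)^{1/2}D_n^{1/2}.
\end{align*}
The last line uses the matrix inequalities $0\preceq I-B_n\preceq h\xi_nA_n$ and $I-B_n\preceq I-B_n^2$. Summing, and using \eqref{eq:H} and \eqref{eq:sums}, we obtain
\begin{equation}\label{eq:virial}
\sum_{n<N}hW_n\lesssim W_0+W_0^{1/2}\Big(\sum_{n<N}h\xi_nF_n\cdot A_nF_n\Big)^{1/2}.
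\end{equation}
Let $W_0\le E$ with $E\ge1$, and put $T=Nh$. Then $\sum_{n<N}h\xi_n\lesssim\sqrt{TE}$, so $TW_N\lesssim E(1+\Lambda(E)^{1/2}T^{1/4})$. Hence $W\le E/2$ after a time $O(E^\sigma)$. By Proposition~\ref{prop:uniform}, the same is true after a time $O(1/h)$. The initial condition in the theorem has $W_0\le2f(x_0)$ when $E_0$ is large, so the upper bound follows from \eqref{eq:dyadic} with $E_*=1$.

\emph{Lower bound.} We choose constants in the following order: $\varepsilon\in(0,1)$ small, $E_*>2$ large, and $h_0\le E_*^{-\sigma}$ small. Call an index $n$ \emph{good} if
\[
W_n\le2f_n\qquad\text{and}\qquad\xi_nf_n^{k/2}\ge\rme^{-\varepsilon/h}.
\]
The index $0$ is good if $E_0\ge E_*$ is large and $h_0$ is small. We claim that, if $n$ is good and $f_n\ge E_*$, then there is a good $n'>n$ such that
\[
(n'-n)h\gtrsim\varepsilon S(f_n),\qquad f_j\ge f_n/2\quad(n\le j\le n').
\]
Iterating the claim and applying \eqref{eq:dyadic} proves the theorem.

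To prove the claim, shift the index to $0$ and write $E=f_0$. Put
\[
N=\Big\lfloor\frac{\varepsilon S(E)}{(1+\alpha)h}\Big\rfloor,\qquad T=Nh,
\]
so that $(1+\alpha)T\le\varepsilon/h$ and $T\le\varepsilon E^\sigma$. Implied constants below do not depend on $\varepsilon$.

We first show that $f_n\ge E/2$ for all $n\le N$. Suppose that this first fails at $N_1\le N$. For $n<N_1$ we have $\|F_n\|\asymp\sqrt E$ and $a_n\asymp E^{k/2}$. Put $u_n=F_n\cdot B_np_n/\|F_n\|$. Taylor's formula gives
\[
f_n-f_{n+1}\le hb\|F_n\|u_n+h^2\|F_n\|^2+\tfrac12h^2M\|p_{n+1}\|^2.
\]
Summing, and using \eqref{eq:sums} and $hT\le\varepsilon$, we get
\begin{equation}\label{eq:contra}
1\lesssim E^{-1/2}\sum_{n<N_1}h|u_n|+\varepsilon+h.
\end{equation}
The contraction $B_n$ has $F_n$ as an eigenvector, with eigenvalue $\rme^{-h\xi_na_n}$. Therefore, with $\hat\xi_n=\rme^{\alpha h}\xi_{n+1}\ge\xi_n$,
\begin{equation}\label{eq:un}
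2h\xi_na_nu_n^2\le(\rme^{2h\xi_na_n}-1)u_n^2\le D_n=\mu(\hat\xi_n^2-\xi_n^2).
\end{equation}
Let $\zeta=1/(hE^{k/2})$. We split the indices $n<N_1$ into three classes.

(a) Suppose $\xi_n\ge\zeta$. Then $u_n^2\lesssim D_n$ by \eqref{eq:un}. By \eqref{eq:sums}, these indices contribute at most a constant times $h\sqrt{NE}\le\sqrt{\varepsilon E}$ to $\sum h|u_n|$.

(b) Suppose $\xi_n<\zeta$ and $\hat\xi_n\le2\xi_n$. Then $hu_n^2\lesssim E^{-k/2}(\hat\xi_n-\xi_n)$ by \eqref{eq:un}. All the differences $\hat\xi_n-\xi_n$ are nonnegative, and
\[
\sum_{n<N}(\hat\xi_n-\xi_n)\le\xi_N+(\rme^{\alpha h}-1)\sum_{n<N}\xi_{n+1}\lesssim\sqrt E\,(1+\sqrt T).
\]
By the Cauchy--Schwarz inequality, the contribution is at most a constant times
\[
\sqrt E\,\big(T(1+\sqrt T)E^{-3\sigma/2}\big)^{1/2}\le\sqrt{2\varepsilon E}.
\]

(c) Suppose $\xi_n<\zeta$ and $\hat\xi_n>2\xi_n$, and let $N_c$ be the number of such indices. The quantity $\log\min\{\xi_n,2\zeta\}$ changes by at least $-\alpha h$ at every step, and by at least $\log2-\alpha h$ at each step of this class. Since the index $0$ is good, its total increase is at most $\log(2/h)+\varepsilon/h$. Thus $hN_c\lesssim h\log(2/h)+\varepsilon$. As $|u_n|\le\|p_n\|\lesssim\sqrt E$, the contribution is at most a constant times $(h\log(2/h)+\varepsilon)\sqrt E$.

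Inserting these bounds into \eqref{eq:contra} gives $1\lesssim\sqrt\varepsilon+h\log(2/h)$. This is false when $\varepsilon$ and $h_0$ are small. Hence $E/2\le f_n\le2E$ for all $n\le N$.

It remains to find a good index. With $\varepsilon$ now fixed, we can make $T$ as large as we wish through the choice of $E_*$. Let $N'=\lceil N/2\rceil$ and $X=\max_{n<N'}\xi_nE^{k/2}$. Applying \eqref{eq:virial} to the first $N'$ steps gives $T\lesssim1+\sqrt{TX}$. For large $T$, this forces $X\ge2^{k/2}$. Next, by \eqref{eq:sums}, some $n'\in[N',N]$ has $W_{n'}-f_{n'}\lesssim E/T$, so $W_{n'}\le2f_{n'}$ for large $T$. Finally,
\[
\xi_{n'}f_{n'}^{k/2}\ge\rme^{-\alpha T}2^{-k/2}X\ge\rme^{-\varepsilon/h}.
\]
Thus $n'$ is good, and $n'h\ge T/2\gtrsim\varepsilon S(E)$. This proves the claim.
\end{proof}

\section{Conclusions}

With positive linear damping and under \eqref{eq:H}, the dependence of FAD on its initial condition is a property of the dynamics. For aligned couplings it is governed by the growth of one eigenvalue, the one belonging to the force, and the threshold for uniform exponential convergence is $k=-1$. KFAD, FFAD and the mixtures with $\lambda_1+\lambda_2>0$ all lie above this threshold. Two simple modifications restore uniform convergence: the transverse coupling $I-\Pi^F$, and the normalized coupling $(1+\|F\|^2)^{-1/2}I$, which agrees with KFAD to leading order near the minimum. We have not tested either of them numerically.

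For the first order splitting scheme, the dependence of the stepsize on the initial condition can be removed. For $k>-1$, a uniform accelerated rate cannot be had. These results concern fixed $\alpha$ and $\mu$, and do not preclude retuning them to the initial energy.

Several questions remain. When $\gamma=0$ we have proved only the lower bounds of Propositions~\ref{prop:limit} and~\ref{prop:sharp}(i). Our discrete results do not cover the symmetric integrators used in the experiments of \cite{KLS}. For small $\gamma$, the stepsize bounds of Propositions~\ref{prop:uniform} and~\ref{prop:sharp}(ii) differ by a factor of about six.

\end{document}
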